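# SEMI-PARAMETRIC CONTEXTUAL PRICING WITH GENERAL REVENUE SHAPE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider contextual pricing with linear valuations, binary feedback, and an unknown noise law whose tail function is $\beta$-Hölder, $\beta>2$. Two minimax rates are known: a fast rate $T^{\frac{2\beta-1}{4\beta-3}}$ under strong uni-modality, and a slow rate $T^{\frac{\beta+1}{2\beta+1}}$ under no shape condition. We identify the feature of the demand curve that decides the rate. It is a covering number of the near-optimal prices, in a metric built from the slope of the virtual valuation. One polynomial-time policy, told nothing about the shape, attains the resulting bound for arbitrary contexts, and a local lower bound of the same form holds at every demand curve.

There are two consequences. First, the fast rate holds for almost every demand curve, multi-modal or not. Second, under uni-modality with growth of order $\kappa$, the minimax exponent is discontinuous: it is the fast one for every $\kappa<\beta$ and the slow one for every $\kappa>\beta$.

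## 1 INTRODUCTION

A seller who does not know the demand curve must learn it from the same prices that earn her revenue (Kleinberg & Leighton, 2003). In the semi-parametric contextual model, a customer with features $\mathsf c_t$ has valuation $\mathsf c_t^\top\theta_*+\xi_t$. Both $\theta_*$ and the tail function $g$ of the noise are unknown.

Han et al. (2026), building on Wang & Chen (2025), proved regret $\tilde{\mathcal O}(T^{\rho_{\rm slow}})$ for $\beta$-Hölder $g$ under strong uni-modality, and asked whether that condition is needed. Here and below,
$$\rho_{\rm slow}=\frac{\beta+1}{2\beta+1},\qquad \rho_{\rm fast}=\frac{2\beta-1}{4\beta-3}.$$
Gong et al. (2026) then showed that $\rho_{\rm slow}$ is the minimax exponent without the condition. Fan et al. (2026) showed that $\rho_{\rm fast}$ is the minimax exponent with it.

These results leave the role of the revenue's shape unresolved. They use different algorithms, so the seller must decide in advance whether to trust the condition. They give only the slow rate once a second revenue peak ties with the first, or a single peak is quartic rather than quadratic. They also do not say which demand curves are actually hard.

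| Result | Shape condition | Regret in $T$, up to logarithms |
|---|---|---|
| Han et al. (2026) | strong uni-modality | $T^{\rho_{\rm slow}}$ |
| Fan et al. (2026) | strong uni-modality | $T^{\rho_{\rm fast}}$, tight |
| Gong et al. (2026) | none | $T^{\rho_{\rm slow}}$, tight |
| **Theorems 8, 9** | none, each $g$ | $\mathfrak R_T(g)$, with a local lower bound |
| **Theorem 10** | none, almost every $g$ | $T^{\rho_{\rm fast}}$, locally tight |
| **Theorem 11** | growth of order $\kappa<\beta$ | $T^{\rho_{\rm fast}}$, tight |
| **Theorem 11** | growth of order $\kappa>\beta$ | $T^{\rho_{\rm slow}}$, tight |

Table 1: Results for $\beta>2$. The same policy attains the last four rows.

### Our contributions

**A Regret Bound for Every Demand Curve.** We define an explicit covering number $N_g(\epsilon)$ and prove regret $\tilde{\mathcal O}(\mathfrak R_T(g))$, where $\mathfrak R_T(g)=\sup_\epsilon\min\{T\epsilon,N_g(\epsilon)/\epsilon\}$. For every $g$ and every small $\epsilon$, the corresponding term is unavoidable near $g$.

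**The Fast Rate Is Typical.** Mix any smooth noise law with a fixed log-concave one. For almost every mixing weight, however small, our policy has regret $\tilde{\mathcal O}(T^{\rho_{\rm fast}})$ against all context sequences.

**A Sharp Threshold for Uni-modality.** Suppose a price error $x$ costs at least $\sigma|x|^\kappa$. For a single context, the usual count of near-optimal bins is $\epsilon^{-(1/\beta-1/\kappa)_+}$, which suggests an exponent continuous in $\kappa$. With contexts, the exponent instead jumps from $\rho_{\rm fast}$ to $\rho_{\rm slow}$ at $\kappa=\beta$. At the threshold it depends on the constant $\sigma$.

**Notation.** Let $m$ be the largest integer below $\beta$, and let $\alpha=1/(2\beta-2)$. For a set of reals, $|\cdot|$ is Lebesgue measure. Constants $c,C$, and those hidden in $\lesssim,\asymp,\mathcal O$, depend only on the parameters $\beta,L,\bar u,C_\theta$ of Section 2. When a growth condition is assumed, they may also depend on $\kappa,\sigma$.

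## 2 Problem formulation

**Dynamic Pricing with Linear Valuations.** In round $t\le T$ the seller sees $\mathsf c_t\in\mathbb R^d$, which may depend on the past. She posts $p_t\in[0,p_{\max}]$ and observes $y_t=\mathbf 1\{u_t+\xi_t\ge p_t\}$, where $u_t=\mathsf c_t^\top\theta_*$ is the *index*. The noise $\xi_t$ is drawn independently in each round, with tail function $g$. Put $r(u,p)=p\,g(p-u)$, $r^*(u)=\max_p r(u,p)$, and
$$\mathrm{Regret}(T)=\mathbb E\sum_{t\le T}\big(r^*(u_t)-r(u_t,p_t)\big).$$

**Smoothness Condition and Assumptions.**

**Assumption 1.** *We have $\|\mathsf c_t\|\le1$, $\|\theta_*\|\le C_\theta$, $u_t\in\mathcal U=[0,\bar u]$ with $0<\bar u\le C_\theta$, $\xi_t\in[0,1]$, and $p_{\max}=1+\bar u$.*

Up to an intercept and a choice of units, this says that valuations lie in the price range, as in Fan et al. (2026) and Gong et al. (2026).

**Assumption 2.** *For known $\beta>2$ and $L$, the function $g$ lies in the class $\mathcal G(L)$ of non-increasing functions on $\mathbb R$ that equal $1$ on $(-\infty,0]$, equal $0$ on $[1,\infty)$, and satisfy*
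$$\max_{1\le k\le m}\|g^{(k)}\|_\infty\le L,\qquad |g^{(m)}(z)-g^{(m)}(z')|\le L|z-z'|^{\beta-m}.$$

These are the only standing assumptions. The next condition is used only in Theorem 11.

**Definition 3** (Growth). *The function $g$ has $(\kappa,\sigma)$-growth if for each $u\in\mathcal U$ there is a price $p^*(u)$ with $r^*(u)-r(u,p)\ge\sigma|p-p^*(u)|^\kappa$ for all $p\in[0,p_{\max}]$.*

Strong uni-modality implies this with $\kappa=2$.

**The Complexity of a Demand Curve.** Call $z=p-u\in\mathcal Z=[-\bar u,p_{\max}]$ the *markup*. Define
$$G_u(z)=r^*(u)-(z+u)g(z),\qquad Z_\epsilon(u)=\{z\in\mathcal Z:G_u(z)\le\epsilon\},\qquad E_\epsilon=\bigcup_{u\in\mathcal U}Z_\epsilon(u).$$
Let $\lambda_g=2g'^2-gg''$. The virtual valuation $z+g/g'$ has slope $\lambda_g/g'^2$.

**Definition 4.** *Put*
$$h_\epsilon(z)=\max\big\{\epsilon^{1/\beta},\,(\epsilon|\lambda_g(z)|)^{\alpha}\big\},\qquad \mu_\epsilon(I)=\int_I\frac{dz}{h_\epsilon(z)}.$$
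*Let $N_g(\epsilon)$ be the least number of closed intervals with $\mu_\epsilon(I)\le1$ that cover $E_\epsilon$, and let*
$$\mathfrak R_T(g)=\sup_{\epsilon>0}\min\{T\epsilon,\ N_g(\epsilon)/\epsilon\}.$$

To interpret $h_\epsilon$, note that at curvature $q$ the $\epsilon$-optimal prices span a width $w=\sqrt{\epsilon/q}$. Comparing two of them through a polynomial fitted on a bin of length $h$ has bias $wh^{\beta-1}$. This equals $\epsilon$ when $h=(\epsilon q)^\alpha$.

Appendix C shows that every $g\in\mathcal G(L)$ satisfies
$$\epsilon^{-\alpha}\lesssim N_g(\epsilon)\lesssim\epsilon^{-1/\beta}\qquad(0<\epsilon\le1).\tag{1}$$
Balancing the two terms in $\mathfrak R_T$ gives
$$N_g(\epsilon)\le A\epsilon^{-D}\text{ on }(0,1]\quad\Longrightarrow\quad\mathfrak R_T(g)\lesssim A^{\frac1{D+2}}\,T^{\frac{D+1}{D+2}}.\tag{2}$$
The values $D=\alpha$ and $D=1/\beta$ give the exponents $\rho_{\rm fast}$ and $\rho_{\rm slow}$.

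**Organization.** Sections 3 and 4 describe the two estimation steps. Section 5 states the geometric fact that replaces uni-modality. Section 6 gives the algorithm and the main theorems. Proofs are in the appendices.

## 3 Pilot exploration

Let $T\ge2$ and $\Gamma=C_0d\log T$, with $C_0$ a large constant. A *regression of accuracy $\epsilon\le1$* stores pairs $(x,Y)$ and maintains
$$V=I+\sum xx^\top,\qquad \widehat\vartheta=V^{-1}\sum xY.$$
It *certifies* $x$ if $x^\top V^{-1}x\le\epsilon^2/\Gamma$. It stores a new pair only when the feature is not certified.

**Lemma 5.** *Suppose the features have dimension $\mathcal O(d)$ and $\|x\|,|Y|\lesssim1$. Suppose each feature, and the decision to store it, is fixed before its response is drawn.*

*(i) At most $\Gamma^2/\epsilon^2$ pairs are stored.*

*(ii) With probability at least $1-T^{-3}$, the following holds at all times. If $\|\vartheta\|\lesssim1$ and every stored pair satisfies $|\mathbb E[Y\mid\text{past}]-x^\top\vartheta|\lesssim\epsilon/\Gamma$, then $|x^\top(\widehat\vartheta-\vartheta)|\le\epsilon/8$ for every certified $x$.*

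The *pilot* is a regression of accuracy $\eta=(\Gamma\sqrt T)^{-1/2}$ with feature $(\mathsf c_t,1)$. When this feature is not certified, the seller posts a uniform price in $[0,p_{\max}]$ and stores the response $p_{\max}y_t$. Its conditional mean is $\tilde u_t:=u_t+\mathbb E\xi$.

Otherwise, let $\widehat u_t$ be the pilot's prediction, clipped to $[0,p_{\max}]$. By Lemma 5 there are at most $\Gamma^3\sqrt T$ pilot rounds. With probability at least $1-T^{-3}$, all other rounds satisfy
$$|\widehat u_t-\tilde u_t|\le\eta.\tag{3}$$

## 4 Semi-parametric comparison sub-routine

The sub-routine takes a level $\epsilon\in[T^{-1/2},1]$ and a finite set $\mathcal A$ of candidate prices. It estimates revenue differences within $\mathcal A$, and it uses longer bins when $\mathcal A$ is narrower. Define
$$w_j=2^{-j}(\epsilon/\Gamma)^{1/\beta},\qquad \mathsf h_j=2^{j/(\beta-1)}(\epsilon/\Gamma)^{1/\beta},\qquad\text{so that}\quad w_j\mathsf h_j^{\beta-1}=\epsilon/\Gamma.$$
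Let $j_\epsilon$ be the largest $j$ with $\mathsf h_j\le1$.

**Scale and reference price.** Take the largest $j\in\{1,\dots,j_\epsilon\}$ with $\operatorname{diam}\mathcal A\le w_j$, and set $p_0=\min\mathcal A$. If there is no such $j$, set $j=0$ and $p_0=0$.

**Labels and features.** Give $p\in\mathcal A$ the label $(\epsilon,j,i)$, where $i=\lfloor(p-\widehat u_t)/\mathsf h_j\rfloor$. Give it the feature $x(p)=\phi_t(p)-\phi_t(p_0)$, where
$$\phi_t(p)=p\,\big((p-\widehat u_t)^k\big)_{k=0}^m\otimes(1,\widehat u_t,\mathsf c_t).$$
Each label has its own regression of accuracy $\epsilon$.

**Sampling a candidate $p$.** If $j=0$, post $p$ and set $Y=py_t$. If $j\ge1$, toss a fair coin: on heads post $p$ and set $Y=2py_t$, and on tails post $p_0$ and set $Y=-2p_0y_t$. Store $(x(p),Y)$ under the label of $p$. In both cases $Y$ has conditional mean $\Delta(p):=r(u_t,p)-r(u_t,p_0)$.

**Proposition 6.** *For each label there is a deterministic $\vartheta$ with $\|\vartheta\|\lesssim1$ such that, under (3), every candidate $p$ receiving that label satisfies $|x(p)^\top\vartheta-\Delta(p)|\lesssim\epsilon/\Gamma$.*

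## 5 Handling flat and multi-modal revenue

A wide candidate set forces short bins. Such a set can come from a flat peak or from a near-tie between distant peaks, and the contexts may select these cases in every round. The next result bounds the number of bins this can require, over all contexts together.

**Proposition 7.** *Let $\epsilon>0$ and $0<w\le\epsilon^{1/\beta}$. The set*
$$W(\epsilon,w)=\bigcup\{Z_\epsilon(u):u\in\mathcal U,\ \operatorname{diam}Z_\epsilon(u)\ge w\}$$
*can be covered by $CN_g(\epsilon)$ intervals of length $(\epsilon/w)^{1/(\beta-1)}$.*

## 6 The algorithm and regret results

---
**Algorithm 1** Width-adaptive comparison pricing, round $t$

1. If the pilot does not certify $(\mathsf c_t,1)$, run a pilot round and stop.
2. Compute $\widehat u_t$ and set $\mathcal A=T^{-1}\mathbb Z\cap[0,p_{\max}]$.
3. For $\epsilon=1,\frac12,\frac14,\dots$, while $\epsilon\ge T^{-1/2}$:
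   - Assign labels and features to $\mathcal A$ as in Section 4.
   - If some $x(p)$ is not certified by its regression, sample that $p$ and stop.
   - Otherwise let $\widehat\Delta(p)$ be that regression's prediction at $x(p)$. Keep the prices with $\widehat\Delta(p)\ge\max_{\mathcal A}\widehat\Delta-\epsilon/2$.
4. Post any price in $\mathcal A$.
---

The algorithm solves only linear least-squares problems and runs in time polynomial in $d$ and $T$.

**Theorem 8** (Upper bound). *For every $g\in\mathcal G(L)$ and every context sequence, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\lesssim d^3\log^5(T)\,\mathfrak R_T(g).$$

**Theorem 9** (Local lower bound). *There are constants $\epsilon_1>0$ and $C\ge1$ such that, for every $g_0\in\mathcal G(L)$ and $\epsilon\le\epsilon_1$, some finite family $\mathcal F\subset\mathcal G(CL)$ has the following properties.*

*(i) Each $g\in\mathcal F$ satisfies $\|g-g_0\|_\infty\le C\sqrt\epsilon$, and $N_g(\epsilon')\le CN_{g_0}(C\epsilon')$ for all $\epsilon'\ge\epsilon$.*

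*(ii) For every $T$ there are non-adaptive contexts such that every policy, even one that knows $\theta_*$, satisfies*
$$\max_{g\in\mathcal F}\mathrm{Regret}(T)\gtrsim\min\{T\epsilon,\ N_{g_0}(\epsilon)/\epsilon\}.$$

Optimizing over $\epsilon$ gives the lower bound $c\,\mathfrak R_T(g_0)$ for all large $T$. Part (i) says that, down to scale $\epsilon$, the alternatives are no more complex than $g_0$.

In particular, fix $d$ and suppose that $N_{g_0}(\epsilon')/\epsilon'\lesssim N_{g_0}(\epsilon)/\epsilon$ for all $\epsilon'\ge\epsilon$. At $T\asymp N_{g_0}(\epsilon)/\epsilon^2$, Theorems 8 and 9 show that the minimax regret over $\mathcal F$ is $\tilde\Theta(\mathfrak R_T(g_0))$. This covers all large $T$ when $N_{g_0}(\epsilon)\asymp\epsilon^{-D}$. It covers infinitely many $T$ for every $g_0$, since $N_{g_0}(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$.

For the next two results, assume $L\ge L_0$, a constant depending on $\beta$ and $\bar u$. Let $g_\star$ be the tail function of the density proportional to $e^{-1/z-1/(1-z)}$ on $(0,1)$.

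**Theorem 10** (Almost every demand curve). *Let $g\in\mathcal G(L)$ be arbitrary and put $g_\nu=(1-\nu)g+\nu g_\star$. There is a function $A$ with $\int_0^1A(\nu)\,d\nu\le C$ such that, under $g_\nu$, for all $T$, $\theta_*$ and context sequences, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\lesssim\sqrt{A(\nu)}\;d^3\log^5(T)\,T^{\rho_{\rm fast}}.$$
*In particular, the fast rate holds for almost every $\nu\in[0,1]$.*

By (1) and Theorem 9, no smaller exponent is possible in any neighborhood of any demand curve.

**Theorem 11** (Threshold). *Fix $d$. Let $\mathcal R_T(\kappa,\sigma)$ be the minimax regret over instances satisfying Assumptions 1 and 2 with $(\kappa,\sigma)$-growth. In (i) and (ii), let $\sigma>0$ be any sufficiently small constant.*

*(i) If $2\le\kappa<\beta$, then $\mathcal R_T(\kappa,\sigma)=\tilde\Theta(T^{\rho_{\rm fast}})$.*

*(ii) If $\kappa>\beta$, then $\mathcal R_T(\kappa,\sigma)=\tilde\Theta(T^{\rho_{\rm slow}})$.*

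*(iii) For every $\sigma>0$ there is $\delta>0$ with $\mathcal R_T(\beta,\sigma)=\mathcal O(T^{\rho_{\rm slow}-\delta})$. For every $\delta>0$ there is $\sigma>0$ with $\mathcal R_T(\beta,\sigma)=\Omega(T^{\rho_{\rm slow}-\delta})$.*

*Algorithm 1 attains all the upper bounds without knowing $\kappa$ or $\sigma$.*

The jump has a geometric cause. When $\kappa<\beta$, smoothness forces the flat points of the virtual valuation to be isolated, and they cost only a constant factor. When $\kappa>\beta$, they can fill a Cantor set of positive measure, and different contexts select different points of that set. Among these uni-modal classes, the rate of Han et al. (2026) is therefore optimal exactly when $\kappa>\beta$.

**On the dependency on $d$.** We have not optimized the factor $d^3$. Under strong uni-modality, the additive $\sqrt{dT}$ term of Fan et al. (2026) is better. We do not know whether $\mathfrak R_T(g)+\sqrt{dT}$ is attainable for every $g$. Our policy also needs to know $\beta$ and $L$.

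## A Other related works

**Dynamic Pricing.** Wang et al. (2021) established the slow rate without contexts. Chai et al. (2026) obtain $T^{\max\{1/2,\,3/(2\beta+1)\}}$ when the index has a well-behaved density and the virtual valuation has slope bounded below. Our lower bounds use finitely many contexts, as does that of Fan et al. (2026).

The uniform-price pilot appears in Fan et al. (2024), and its uncertainty-triggered form in Tullii et al. (2024). Wang & Chen (2025) and Han et al. (2026) correct the pilot error to first order. We use the linear form of that correction, inside layered elimination, as Gong et al. (2026) do. The new algorithmic step is to estimate differences, with a bin length set by the width of the surviving candidates.

**Bandits and Geometry.** Layered elimination is due to Auer (2002). The coin-toss response is the action centering of Greenewald et al. (2017). The number $N_g$ is modeled on zooming numbers (Kleinberg et al., 2008; Slivkins, 2014), but its metric depends on the unknown curve. The link between regularity and convexity of $1/g$ is classical (see Ewerhart, 2013). Our sense of "almost every" is in the spirit of Hunt et al. (1992).

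## B Proofs of Lemma 5 and Proposition 6

*Proof of Lemma 5.* Each stored pair multiplies $\det V$ by more than $1+\epsilon^2/\Gamma$, and $\log\det V\le Cd\log T$. So the number of pairs satisfies $n\le2Cd\log T\cdot\Gamma/\epsilon^2\le\Gamma^2/\epsilon^2$.

Theorem 1 of Abbasi-Yadkori et al. (2011) states that, for predictable features and conditionally $R$-sub-Gaussian centered noises $\varepsilon$, with probability $1-\delta$ and at all times,
$$\Big\|\sum x\varepsilon\Big\|_{V^{-1}}^2\le2R^2\log\big(\sqrt{\det V}/\delta\big).$$
Take $\delta=T^{-3}$. The biases $\zeta=\mathbb E[Y\mid\text{past}]-x^\top\vartheta$ satisfy
$$\Big\|\sum x\zeta\Big\|_{V^{-1}}\le\Big(\sum\zeta^2\Big)^{1/2}\lesssim\sqrt n\,\epsilon/\Gamma\le1.$$
Hence $\|\widehat\vartheta-\vartheta\|_V\le C\sqrt{d\log T}$, with $C$ independent of $C_0$. For certified $x$, Cauchy–Schwarz bounds the error by $C\epsilon/\sqrt{C_0}\le\epsilon/8$. □

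*Proof of Proposition 6.* Put $\tilde g=g(\cdot+\mathbb E\xi)$, so that $r(u_t,p)=p\,\tilde g(p-\tilde u_t)$. Let $P$ be the degree-$m$ Taylor polynomial of $\tilde g$ at $i\mathsf h_j$. Its coefficients are bounded.

The error $\widehat u_t-\tilde u_t$ is a fixed linear function of $(1,\widehat u_t,\mathsf c_t)$. So there is a bounded $\vartheta$ such that, for all prices $p$,
$$\phi_t(p)^\top\vartheta=p\big[P(p-\widehat u_t)+P'(p-\widehat u_t)(\widehat u_t-\tilde u_t)\big]=p\,P(p-\tilde u_t)+\mathcal O(\eta^2).$$
Here $\eta^2\le\epsilon/\Gamma$, which also gives $\eta\le\mathsf h_j$. It remains to bound $f(p)-f(p_0)$ for $f(p)=p\,(\tilde g-P)(p-\tilde u_t)$.

If $j=0$, then $f(p_0)=0$ and $|f(p)|\lesssim\mathsf h_0^\beta=\epsilon/\Gamma$.

If $j\ge1$, every $p'\in[p_0,p]$ has $|p'-\tilde u_t-i\mathsf h_j|\le3\mathsf h_j$, so $|f'(p')|\lesssim\mathsf h_j^{\beta-1}$. Thus $|f(p)-f(p_0)|\lesssim w_j\mathsf h_j^{\beta-1}=\epsilon/\Gamma$. □

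## C Geometric preliminaries

Throughout the remaining appendices, $b=\epsilon^{1/\beta}$ and $s=\beta-2$. Define
$$\psi=1/g\in[1,\infty],\qquad\ell_u(z)=\frac{z+u}{r^*(u)},\qquad D_u=\psi-\ell_u\ge0,\qquad\bar\psi=\max_{u\in\mathcal U}\ell_u.$$
The line $\ell_u$ is the unique increasing line through $(-u,0)$ that lies below $\psi$ and touches it. It touches exactly at the optimal markups for $u$. The function $\bar\psi$ is convex, and $\bar\psi\le\psi$ with equality exactly on $E_0$.

**Lemma 12.** *(a) $G_u\asymp\min\{D_u,1\}$ on $\mathcal Z$.*

*(b) There are constants $c_0,\epsilon_0>0$ such that $g'\le-c_0$ and $c_0\le g\le1-c_0$ within distance $c_0$ of $E_{\epsilon_0}$.*

*Proof.* Since $g(p-u)\ge1-Lp$, we have $r^*\ge1/(4L)$. Where $g>0$, we have $G_u=r^*D_u/\psi$, $1\le\psi\le D_u+C$, and $G_u\le C$. Where $g=0$, we have $G_u=r^*$ and $D_u=\infty$. This proves (a).

On $\mathbb R$ we have $G_u\ge0$ and $|G_u''|\le C$, so $|G_u'|\le C\sqrt{G_u}$. Let $z\in Z_{\epsilon_0}(u)$ with $\epsilon_0$ small. Then $(z+u)g(z)\ge r^*/2$, so $g(z)\gtrsim1$. Also $|g(z)+(z+u)g'(z)|\le C\sqrt{\epsilon_0}$, so $-g'(z)\gtrsim1$. Both bounds persist on a neighborhood of constant radius. Integrating $g'$ to the left gives $1-g\gtrsim1$ on half of that neighborhood. □

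Let $H=\{c_0\le g\le1-c_0\}$, an interval inside $[c_0/L,\,1-c_0/L]$. On $H$, the function $\psi$ has bounded $\beta$-Hölder norm, and
$$\psi''=\lambda_g/g^3,\qquad z+u\asymp1,\qquad G_u\asymp D_u.$$
In particular, $\psi-\bar\psi\lesssim\epsilon$ on $E_\epsilon$ when $\epsilon\le\epsilon_0$.

*Proof of (1).* The upper bound follows from $h_\epsilon\ge b$. For the lower bound, the first-order condition shows that $z\mapsto-g/g'-z$ maps $E_0$ onto $\mathcal U$. Its derivative is bounded near $E_0$, so $|E_0|\gtrsim1$. Since $h_\epsilon\lesssim\epsilon^\alpha$, we get $N_g(\epsilon)\ge\mu_\epsilon(E_0)\gtrsim\epsilon^{-\alpha}$. □

For an interval $I\subset H$ write $\Lambda(I)=\sup_I|\psi''|$. Since $|\lambda_g|\le|\psi''|$, Definition 4 gives
$$\mu_\epsilon(I)\le1\text{ and }|I|>b\quad\Longrightarrow\quad\Lambda(I)\ge|I|^{2\beta-2}/\epsilon=(|I|/b)^\beta|I|^s.\tag{4}$$

**Lemma 13.** *There are constants $M,c_1>0$ such that every interval $I\subset H$ with $\Lambda=\Lambda(I)\ge M|I|^s$ has the following properties.*

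*(a) For $q<c_1\Lambda$, the set $\{z\in I:|\psi''|\le q\}$ has $\mathcal O(1)$ components.*

*(b) $\int_I|\psi''|^{-\alpha}\lesssim|I|\Lambda^{-\alpha}$.*

*(c) $|\psi''|\ge\Lambda/2$ on some subinterval of length $c_1|I|$.*

*Proof.* Rescale $\psi''/\Lambda$ to a function $f$ on $[0,1]$, and let $P$ be its Taylor polynomial of degree $m-2$ at $0$. The derivatives of $f-P$ of orders $0,\dots,m-2$ are bounded by $C/M$. For large $M$ we thus have $\frac12\le\|P\|_\infty\le2$.

By equivalence of norms on polynomials, all derivatives of $P$ are bounded, and $\max_{k\le m-2}|P^{(k)}(x)|\ge c$ at every $x$. The bound on $P'$ gives (c). Moreover, for large $M$, the interval $[0,1]$ splits into $\mathcal O(1)$ pieces, on each of which $|f^{(k)}|\ge c/4$ for some $k\le m-2$.

If $k=0$, the piece misses $\{|f|\le q\}$ for $q<c/4$. If $k\ge1$, Rolle's theorem gives at most $2k$ solutions of $|f|=q$ on the piece. This proves (a).

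The classical sublevel estimate states that $|f^{(k)}|\ge1$ on an interval implies $|\{|f|\le q\}|\le C_kq^{1/k}$ (see Carbery et al., 1999). Since $k<s$, we obtain $|\{|f|\le q\}|\lesssim q^{1/s}$. Part (b) follows because $\alpha s<1$. □

## D Proof of Proposition 7

Put $h=(\epsilon/w)^{1/(\beta-1)}$, so that $w\le b\le h$. If $\epsilon>\epsilon_0$, then $h\gtrsim1$ and the claim is immediate. Otherwise it suffices to cover $W\cap I$ by $\mathcal O(1)$ intervals of length $h$, for each interval $I\subset H$ with $\mu_\epsilon(I)\le1$.

Choose $e=C\epsilon$ so that $D_u\le e$ on $Z_\epsilon(u)$ for all $u$, and put $q=64e/w^2$. We may assume that $|I|/h$ exceeds a large constant. Then (4) gives $\Lambda(I)\ge M|I|^s$ and
$$\Lambda(I)\ge(|I|/h)^{2\beta-2}\,\epsilon/w^2>q/c_1.$$
By Lemma 13(a), the set $S=\{z\in I:|\psi''|\le q\}$ has $\mathcal O(1)$ components. On $S$ we have $h_\epsilon\lesssim h$, so $|S|\lesssim h$. Hence $S$ needs $\mathcal O(1)$ intervals.

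Let $J$ be one of the $\mathcal O(1)$ components of $I\setminus S$. Take $z\in J\cap Z_\epsilon(u)$ with $\operatorname{diam}Z_\epsilon(u)\ge w$.

**Case $\psi''<-q$ on $J$.** If $z\pm w\in J$, then
$$D_u(z)\ge\tfrac12\big(D_u(z-w)+D_u(z+w)\big)+qw^2/2>e,$$
a contradiction. So $z$ is within $w$ of an endpoint of $J$.

**Case $\psi''>q$ on $J$.** Some $y\in Z_\epsilon(u)$ has $|y-z|\ge w/2$. Suppose $y>z$. The convex function $\bar\psi-\ell_u$ is at most $e$ at $z$ and $y$, hence on $[z,y]$. So every $z'\in E_\epsilon\cap[z,y]$ has $D_u(z')\le2e$. If also $z'\in J$, strong convexity gives
$$0\le D_u\Big(\frac{z+z'}2\Big)\le\frac{3e}2-\frac{q(z'-z)^2}8,\qquad\text{so}\quad z'-z<w/2.$$
Taking $z'=y$ shows that $y\notin J$. Therefore all points of $E_\epsilon\cap J$ to the right of $z$ lie in $[z,y]$, and $z$ is within $w/2$ of $\sup(E_\epsilon\cap J)$. If $y<z$, then by symmetry $z$ is within $w/2$ of $\inf(E_\epsilon\cap J)$.

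In both cases, two intervals of length $w\le h$ cover $W\cap J$. □

## E Proof of Theorem 8

Taking $\epsilon=T^{-1/2}$ shows that $\mathfrak R_T(g)\ge\sqrt T$. We may therefore assume $\Gamma\le\sqrt T$, as the bound is otherwise trivial. Then $j_\epsilon=\mathcal O(\log T)$ and there are $\mathcal O(T)$ labels. We work on the event that Lemma 5(ii) holds for the pilot and for every label. Its complement contributes $\mathcal O(1)$ to the regret.

**Accuracy of elimination.** By Lemma 5 and Proposition 6, every certified estimate satisfies
$$|\widehat\Delta(p)-\Delta(p)|\le\epsilon/8+C\epsilon/\Gamma\le\epsilon/4.$$
So the best grid price is never removed, and the survivors of level $\epsilon$ have revenue within $\epsilon$ of it. The grid loses $\mathcal O(1/T)$. Hence, for a constant $C_1\ge1$, every candidate entering level $\epsilon$ has markup in $Z_{C_1\epsilon}(u_t)$. Every price posted at that level is a candidate.

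**Counting labels.** Fix $(\epsilon,j)$. If $j=j_\epsilon$, then $\mathsf h_j\ge1/2$ and there are $\mathcal O(1)$ labels.

If $j<j_\epsilon$, the scale $j$ is used only when $\operatorname{diam}\mathcal A>w_{j+1}$. A candidate with label $(\epsilon,j,i)$ then has markup in $W(C_1\epsilon,w_{j+1})$. By (3), this markup is within $2\mathsf h_j$ of $i\mathsf h_j+\mathbb E\xi$. Proposition 7 covers $W(C_1\epsilon,w_{j+1})$ by $CN_g(C_1\epsilon)$ intervals of length $(2C_1\Gamma)^{1/(\beta-1)}\mathsf h_j\lesssim\Gamma\mathsf h_j$. So at most $C\Gamma N_g(C_1\epsilon)$ values of $i$ are ever used.

**Summing.** Each label is sampled at most $\Gamma^2/\epsilon^2$ times. The rounds that stop at level $\epsilon$ therefore cost at most
$$C\epsilon\min\big\{T,\ \Gamma^3\log T\cdot N_g(C_1\epsilon)/\epsilon^2\big\}\lesssim\Gamma^3\log T\cdot\mathfrak R_T(g).$$
There are $\mathcal O(\log T)$ levels. Pilot rounds cost $\mathcal O(\Gamma^3\sqrt T)$ in total, and rounds reaching step 4 cost $\mathcal O(\sqrt T)$. □

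## F Proof of Theorem 9

We take $\theta_*=(\bar u,0,\dots,0)$, so that any sequence of indices can be presented. Geometric objects refer to $g_0$ unless marked otherwise.

The covering bound in part (i) follows once we have
$$E^g_{\epsilon'}\subset E_{C\epsilon'}\qquad\text{and}\qquad h^g_{\epsilon'}\asymp h_{\epsilon'}.\tag{5}$$
Indeed, each interval of a cover for $g_0$ then splits into $\mathcal O(1)$ admissible intervals for $g$.

We give two constructions and then show that one of them always applies.

### F.1 Curved intervals

**Lemma 14.** *Let $\epsilon\le1$. Suppose $E_0$ contains $n$ closed intervals $J_i$ with disjoint interiors and lengths $h_i$, such that*
$$q_i\le\psi''\le2q_i\text{ on }J_i,\qquad\epsilon\lesssim q_ih_i^2,\qquad\epsilon q_i\lesssim h_i^{2\beta-2}.$$
*Then some finite family in $\mathcal G(2L)$ satisfies Theorem 9(i) and forces regret $\gtrsim\min\{T\epsilon,n/\epsilon\}$. Its members agree with $g_0$ outside the $J_i$ and have $(1/g)''\ge\psi''/2$ on them.*

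*Proof.* **Construction.** Let $z_i$ be the midpoint of $J_i$, and let $u^i$ be an index for which $z_i$ is optimal. Fix a smooth $B$ supported in $(-\frac14,\frac14)$ with $B(0)=0$ and $B'(0)=1$. For a small constant $\tau$ and $\omega\in\{\pm1\}^n$, put
$$a_i=\tau\sqrt{\epsilon q_i},\qquad\delta_i(z)=a_ih_iB\Big(\frac{z-z_i}{h_i}\Big),\qquad\psi_\omega=\psi+\sum_i\omega_i\delta_i,\qquad g_\omega=1/\psi_\omega.$$
Implied constants below do not depend on $\tau$.

Since $a_i\lesssim\tau h_i^{\beta-1}$, the perturbation has Hölder norm $\mathcal O(\tau)$. By Lemma 12(b), $g_\omega$ is monotone for small $\tau$, so $g_\omega\in\mathcal G(2L)$. Also $\|g_\omega-g_0\|_\infty\lesssim\sqrt\epsilon$. Finally $|\delta_i''|\lesssim a_i/h_i\lesssim\tau q_i$, so $|\delta_i''|\le q_i/2$ for small $\tau$.

**Optimal lines.** The function $\Phi_\omega=\bar\psi+\sum_i\omega_i\delta_i$ is locally convex, hence convex. It lies below $\psi_\omega$, with equality on $E_0$. We claim that the line $\ell_u^\omega$ of $g_\omega$ lies below $\Phi_\omega$ for every $u$. Let $z^*$ be optimal for $u$ under $g_0$.

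If $z^*$ is interior to no $J_i$, then $\ell_u$ supports $\Phi_\omega$ at $z^*$ and touches $\psi_\omega$ there. So $\ell_u^\omega=\ell_u\le\Phi_\omega$.

If $z^*$ is interior to $J_i$, consider $F=(z+u)\psi_\omega'-\psi_\omega$. Its unperturbed version is increasing on $J_i$ and vanishes at $z^*$, and the two agree at the endpoints. So $F$ has a root inside $J_i$. The tangent to $\Phi_\omega$ at that root passes through $(-u,0)$, so it is $\ell_u^\omega$. The claim follows.

Outside the $J_i$ we thus have $\psi-\bar\psi=\psi_\omega-\Phi_\omega\le D_u^\omega$. Together with Lemma 12(a) and $|\lambda_{g_\omega}|\asymp|\lambda_{g_0}|$, this gives (5).

**Loss and information.** For $u=u^i$ we have $F(z_i)=\omega_ia_i(z_i+u^i)$, and $F'\asymp q_i$ on $J_i$. So the optimal markup is $z_i^\omega=z_i-\omega_i\Delta_i$ with $\Delta_i\asymp a_i/q_i$. Convexity of $\Phi_\omega$ then gives
$$G^\omega_{u^i}(z)\gtrsim q_i\Delta_i^2\asymp\tau^2\epsilon\qquad\text{whenever }\omega_i(z-z_i)\ge0.\tag{6}$$
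We also have, for all $i,k,z$,
$$\delta_i(z)^2\lesssim\tau^2\epsilon\,\big(G^\omega_{u^k}(z)+\epsilon\big).\tag{7}$$
To see this, take $z$ in the middle half of $J_i$, where $\delta_i(z)^2\lesssim\tau^2\epsilon q_i(z-z_i)^2$. If $k=i$, use $G^\omega_{u^i}(z)\gtrsim q_i(z-z_i^\omega)^2$ and $q_i\Delta_i^2\lesssim\epsilon$. If $k\ne i$, the function $\Phi_\omega-\ell^\omega_{u^k}$ is nonnegative and monotone on $J_i$, with second derivative at least $q_i/2$. It is therefore $\gtrsim q_ih_i^2$ at $z$.

**Assouad's argument.** Draw the indices independently and uniformly from $\{u^i\}$. Let $\bar R$ be the regret in the first $T'=\min\{T,\lceil n/\epsilon^2\rceil\}$ rounds, averaged over $\omega$. We may assume $\bar R\le T'\epsilon$.

Purchase probabilities on the $J_i$ are bounded away from $0$ and $1$. By the chain rule and (7), the Kullback–Leibler divergence caused by flipping $\omega_i$, averaged over $i$ and $\omega$, is at most
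$$C\tau^2\epsilon(\bar R+T'\epsilon)/n\le4C\tau^2.$$
For small $\tau$, Pinsker's inequality makes the average total variation distance at most $1/2$. The current index is independent of the history. So in each round the event in (6) has average probability at least $1/4$, and $\bar R\gtrsim\tau^2\epsilon T'$. □

### F.2 Near-ties

**Lemma 15.** *Let $e\asymp\epsilon$, with $\epsilon$ below a small constant. Suppose the sites $x_1<x_1'<\dots<x_n<x_n'$ are $b/4$-separated, and that for each $i$ some index has $D_u\le e$ at both $x_i$ and $x_i'$. Then some finite family in $\mathcal G(CL)$ satisfies Theorem 9(i) and forces regret $\gtrsim\min\{T\epsilon,n/\epsilon\}$.*

*Proof.* **Separating the indices.** Call a set of pairs *tied* if a single index has $D_u\le2e$ at all its sites. Going from left to right, split the pairs greedily into maximal tied blocks, and let $u^k$ be the index of block $k$. Two consecutive blocks are never tied together.

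Let $K\ge2$ be an integer. We claim that
$$D_{u^k}(z)>Ke\quad\text{if at least $4K$ blocks lie between block $k$ and $z$.}\tag{8}$$
Suppose not. Then the convex function $f=\bar\psi-\ell_{u^k}$ takes values in $[0,Ke]$ between block $k$ and $z$. Cut that segment into at most $2K$ pieces, on each of which $f$ is monotone and varies by at most $e$.

Consider a piece $[x,y]$ on which $f$ is non-decreasing. By compactness of $\mathcal U$, some $\ell_u$ touches $\bar\psi$ at $x$ with slope $\bar\psi'(x+)$. Then $\ell_u-\ell_{u^k}$ is non-decreasing, so $\bar\psi-\ell_u\le f-f(x)\le e$ on the piece. Non-increasing pieces are symmetric.

Every site has $\psi-\bar\psi\le e$, so the pairs inside one piece are tied. Hence no piece contains two consecutive blocks. But $4K$ blocks would then require $2K$ cut points, and there are at most $2K-1$. This proves (8).

Keep one residue class of blocks modulo $4K+1$, choosing the class with the most sites. The retained blocks have $n_k\ge2$ sites each, and $\sum_kn_k\gtrsim n/K$.

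**Construction.** The *window* of a site is the open interval of radius $b/8$ around it. Windows are disjoint. Choose one site $\omega_k$ in each retained block. Form $g_\omega$ by adding to $g_0$ a smooth nonnegative bump of height $a=C_2\epsilon$ on each chosen window, peaking at the site.

The bumps have bounded Hölder norm and slope $\mathcal O(\epsilon/b)$. So $g_\omega\in\mathcal G(CL)$ for small $\epsilon$, by Lemma 12(b). They change $G_u$ by $\mathcal O(\epsilon)$ and $\lambda_g$ by $\mathcal O(b^s)$. Since $(\epsilon b^s)^\alpha=b$, this gives (5) for $\epsilon'\ge\epsilon$.

Choose $C_2$ so that the bump at $\omega_k$ raises the optimal revenue of $u^k$ by at least $\epsilon$. Then choose $K$ so that, by (8), the revenue of $u^k$ on the other retained blocks' windows stays below its original optimum. Now index $u^k$ loses at least $\epsilon$ at every markup outside the window of $\omega_k$.

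**Counting mistakes.** We adapt the argument of Auer, Cesa-Bianchi, Freund & Schapire (2002). For a small constant $\tau$, choose integers $T_k\le\tau n_k/\epsilon^2$ with
$$T\ge\sum_kT_k\gtrsim\min\{T,n/\epsilon^2\}.$$
Present $u^k$ for $T_k$ rounds, and ignore any later rounds.

A round is *relevant to $k$* if its index is $u^k$ or its markup lies in a window of block $k$. Each round is relevant to at most two blocks. Among the first $T_k$ rounds relevant to $k$, let $X_x$ count those with markup in the window of $x$. Each of these $T_k$ rounds not counted by $X_{\omega_k}$ loses at least $\epsilon$. Hence
$$\mathrm{Regret}(T)\ge\frac\epsilon2\sum_k\mathbb E_\omega\big[T_k-X_{\omega_k}\big].$$

Fix the other coordinates of $\omega$, and let $\mathbb E^0$ refer to the instance with no bump in block $k$. Apply the chain rule and Pinsker's inequality to the history stopped at the $T_k$-th relevant round:
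$$\mathbb E_{\omega_k=x}X_x\le\mathbb E^0X_x+CT_k\,a\sqrt{\mathbb E^0X_x}.$$
Since $\sum_xX_x\le T_k$, the average of the right side over $x$ is at most $T_k/n_k+CT_ka\sqrt{T_k/n_k}$. For small $\tau$ this is at most $3T_k/4$. The regret averaged over $\omega$ is thus at least $\epsilon\sum_kT_k/8$. □

### F.3 One of the two constructions applies

We first record that
$$(x,x')\cap E_0=\emptyset\quad\Longrightarrow\quad\bar\psi=\ell_u\text{ on }[x,x']\text{ for some }u\in\mathcal U.\tag{9}$$
The indices with an optimal markup at most $x$, and those with one at least $x'$, form two closed sets covering $\mathcal U$. If both are nonempty, take $u$ in their intersection. If the second is empty, take $u$ with $\ell_u(x')=\bar\psi(x')$, and proceed symmetrically if the first is empty. In each case $\ell_u$ touches the convex function $\bar\psi$ on both sides of $(x,x')$, which proves (9).

Let $z_1=\min E_\epsilon$. Let $z_{i+1}$ be the first point of $E_\epsilon$ after $z_i$ with $\mu_\epsilon([z_i,z_{i+1}])\ge1$. This produces at least $N_{g_0}(\epsilon)$ points. By (1), for small $\epsilon$ we obtain at least $N_{g_0}(\epsilon)/2$ intervals $Q=[z_i,z_{i+1}]\subset H$, each of length at least $b$.

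Suppose $Q\setminus E_0$ has a component of length at least $b/4$. Its endpoints lie in $E_\epsilon$, so by (9) they form a pair as in Lemma 15.

Otherwise every closed subinterval of $Q$ of length $b/4$ meets $E_0$. Take $I\subset Q$ with $\mu_\epsilon(I)=1$, so that $|I|\ge b$, and put $\Lambda=\Lambda(I)$. Then
$$\epsilon\Lambda\lesssim|I|^{2\beta-2}.\tag{10}$$
If $\Lambda<M|I|^s$, this follows from $\epsilon\le|I|^\beta$. If not, Lemma 13(b) gives $1\lesssim|I|(\epsilon\Lambda)^{-\alpha}$. Now let $M'$ be a large constant.

* **Case $|I|\le M'b$.** Take an index $u$ with an optimal markup in $I$. Both $D_u$ and $D_u'$ vanish there, so (10) gives $D_u\le\Lambda|I|^2\lesssim\epsilon$ on $I$. The endpoints of $I$ form a pair as in Lemma 15.

* **Case $|I|>M'b$.** By (4) and Lemma 13(c), $|\psi''|\ge\Lambda/2$ on a subinterval of length $c_1|I|\ge b$. It contains an interval $J$ of length at least $c_1|I|/2$ with endpoints in $E_0$. Since $\psi''\ge0$ on $E_0$, we have $\Lambda/2\le\psi''\le\Lambda$ on $J$. Moreover $J\subset E_0$, since otherwise (9) would give a line tangent to the strictly convex $\psi|_J$ at two points. By (4) and (10), $J$ satisfies the hypotheses of Lemma 14.

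If at least half of the intervals $Q$ fall in the last case, apply Lemma 14. Otherwise at least half yield pairs. Keep the pairs from intervals of the more frequent parity, so that the sites are $b/4$-separated, and apply Lemma 15. In both cases $n\gtrsim N_{g_0}(\epsilon)$. □

## G Proof of Theorem 10

We take $L_0$ large enough that $g_\star\in\mathcal G(L_0)$, so all $g_\nu$ lie in $\mathcal G(L)$. The density of $g_\star$ is log-concave, hence so is $g_\star$. Thus $\lambda_{g_\star}\ge(g_\star')^2>0$ on $(0,1)$.

Fix $z\in H_0=[c_0/L,1-c_0/L]$. The map $\nu\mapsto\lambda_{g_\nu}(z)$ is a polynomial of degree at most two, with value at least $c$ at $\nu=1$. By the Remez inequality,
$$|\{\nu\in[0,1]:|\lambda_{g_\nu}(z)|\le q\}|\lesssim\sqrt q.$$
Since $\alpha<1/2$, this gives $\int_0^1|\lambda_{g_\nu}(z)|^{-\alpha}d\nu\le C$.

Put $A(\nu)=1+\int_{H_0}|\lambda_{g_\nu}|^{-\alpha}dz$. Tonelli's theorem gives $\int_0^1A\le C$. For $\epsilon\le\epsilon_0$ we have $E_\epsilon\subset H_0$, so
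$$N_{g_\nu}(\epsilon)\le1+\mu_\epsilon(H_0)\le A(\nu)\epsilon^{-\alpha}.$$
For larger $\epsilon$, $N_{g_\nu}(\epsilon)=\mathcal O(1)$. Apply (2) and Theorem 8. □

## H Proof of Theorem 11

### H.1 Upper bounds

Part (ii) follows from (1), (2) and Theorem 8. Now let $\kappa\le\beta$ and $\epsilon\le\epsilon_0$.

The optimal markup is unique, hence continuous in $u$, so $E_0$ is an interval. The set $E_\epsilon$ lies within $(\epsilon/\sigma)^{1/\kappa}\lesssim b$ of it. Therefore
$$N_g(\epsilon)\le C+\mu_\epsilon(E_0).$$
For any closed interval $I\subset E_0$, some $D_u$ vanishes with its derivative at the left endpoint. Growth gives $D_u\gtrsim|I|^\kappa$ at the right endpoint. Hence
$$\Lambda(I)\gtrsim|I|^{\kappa-2}.\tag{11}$$

**Case $\kappa<\beta$.** Cut $E_0$ into $\mathcal O(1)$ intervals, short enough that (11) implies $\Lambda(I)\ge M|I|^s$. On each, Lemma 13(b) gives
$$\int_I|\psi''|^{-\alpha}\lesssim|I|^{1-\alpha(\kappa-2)}\le1.$$
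So $N_g(\epsilon)\lesssim\epsilon^{-\alpha}$, which proves the upper bound in (i).

**Case $\kappa=\beta$.** By (11), the function $\psi''/\Lambda(I)$, rescaled from $I$ to $[0,1]$, has bounded $s$-Hölder norm. So there is a constant integer $k\ge2$ with the following property. When any $I\subset E_0$ is cut into $k$ equal parts, $|\psi''|\gtrsim|I|^s$ throughout one of them.

Starting from $E_0$, discard such a part and repeat on the others. After $n$ generations the remaining measure is $(1-1/k)^n|E_0|$, and $|\psi''|\gtrsim(k^{-n}|E_0|)^s$ on all discarded parts. Hence $|\{z\in E_0:|\psi''|\le q\}|\lesssim q^{\delta'}$ for some $\delta'>0$. Taking $q=b^{s/2}$ gives
$$\mu_\epsilon(E_0)\lesssim q^{\delta'}/b+(\epsilon q)^{-\alpha}=(q^{\delta'}+q^\alpha)/b.$$
So $N_g(\epsilon)\lesssim\epsilon^{-D}$ for some $D<1/\beta$. This proves the upper bound in (iii).

### H.2 Lower bounds

**Prescribing the curvature.** The function $\psi_\star=1/g_\star$ has $\psi_\star''>0$ on $(0,1)$. Let $z_0$ be its optimal markup for the index $\bar u/2$. Let $K_0$ be an interval of small constant length $l_0$ centered at $z_0$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $K_0$, and supported in the concentric interval of length $3l_0$.

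Given $\chi:[0,1]\to(0,2]$ with bounded $s$-Hölder norm, solve $\Psi''=\varphi(\chi-\psi_\star'')$ with $\Psi=0$ to the left of the support of $\varphi$. Put
$$\psi_0=\psi_\star+\Psi,\qquad g_0=g_\star/(1+\Psi g_\star).$$
Then $\psi_0$ is convex and equals $1$ on $(-\infty,0]$. Also $|\Psi|,|\Psi'|\lesssim l_0$ on $[0,1]$. So $g_0=1/\psi_0\in\mathcal G(L_0/2)$ for a suitable $L_0$.

For small $l_0$, the quantity $\psi_0/\psi_0'-z$ is close to $\bar u/2$ on $K_0$, so it lies in $\mathcal U$. Thus $K_0\subset E_0$, and $\psi_0''=\chi$ on $K_0$.

Suppose that
$$\int_I\chi\ge\sigma'|I|^{\kappa-1}\quad\text{for all intervals }I\subset[0,1].\tag{12}$$
Every $g$ produced from $g_0$ by Lemma 14 has $\psi''\gtrsim\chi$ on its interval $H$. If $z^*$ is optimal for $u$ and $z\in H$, then
$$D_u(z)=\int_{z^*}^z(z-x)\psi''(x)\,dx\gtrsim\sigma'|z-z^*|^\kappa,$$
by applying (12) to the half of the range nearest $z^*$. Outside $H$ we have $G_u>\epsilon_0$. So the whole family has $(\kappa,c\sigma')$-growth.

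**Part (i).** Take $\chi=1$, which satisfies (12) for all $\kappa\ge2$. Apply Lemma 14 with $\epsilon=T^{-1/(2+\alpha)}$, $q_i=1$, and $K_0$ cut into $\lceil\epsilon^{-\alpha}\rceil$ equal intervals. The regret is $\gtrsim T^{\rho_{\rm fast}}$.

**A Cantor construction.** Fix numbers $\gamma_j\in(0,\frac12]$. Obtain $K_{j+1}$ from $K_j$ by removing the open middle fraction $\gamma_j$ of each component. Then $K_j$ has $2^j$ components of length $l_j$, where $l_{j+1}=(1-\gamma_j)l_j/2$. Stop at stage $k$ and set
$$\chi(z)=l_k^s+\operatorname{dist}(z,K_0)^s+\sum_{(x,y)}\Big(\frac{(z-x)_+(y-z)_+}{y-x}\Big)^s,$$
where the sum runs over the removed intervals.

The non-constant terms are positive on disjoint sets, and they have bounded $s$-Hölder seminorms by scaling. Their derivatives of order at most $m-2$ vanish at the boundaries of those sets. So the Hölder norm of $\chi$ is bounded independently of $k$ and $(\gamma_j)$. Moreover $\chi=l_k^s$ on $K_k$, and everywhere
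$$\chi\gtrsim l_k^s+\operatorname{dist}(\cdot,K_k)^s.$$

Given an interval $I\subset[0,1]$, let $j$ be least with $l_j\le|I|/4$. Then $l_j\asymp|I|$. If $j\ge k$, the constant term gives $\int_I\chi\gtrsim|I|^{\beta-1}$. If $j<k$, then either the middle half of $I$ misses $K_j$, or $I$ contains a component of $K_j$ and hence its removed middle. Either way $I$ contains an interval of length $\gamma_jl_j$ disjoint from $K_k$. In all cases,
$$\int_I\chi\gtrsim(\gamma_j|I|)^{\beta-1}.\tag{13}$$

Apply Lemma 14 to the $2^k$ components of $K_k$, with $q_i=l_k^s$ and $\epsilon=l_k^\beta$. If $2^k\asymp l_k^{-D}$, choose $k$ with $l_k\asymp T^{-1/(2\beta+D)}$. The regret is then at least of order
$$\min\{Tl_k^\beta,\ 2^kl_k^{-\beta}\}\asymp T^{\frac{\beta+D}{2\beta+D}}.\tag{14}$$

**Part (ii).** Take $\gamma_j=(j+2)^{-2}$. Since $\prod_j(1-\gamma_j)=1/2$, we have $D=1$. Since $l_j\le2^{-j}$ and $\kappa>\beta$, we have $\gamma_j^{\beta-1}\gtrsim l_j^{\kappa-\beta}$. So (13) implies (12), and (14) equals $T^{\rho_{\rm slow}}$.

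**Part (iii).** Take $\gamma_j=\gamma$ for all $j$. Then (13) gives (12) with $\kappa=\beta$ and $\sigma'=c\gamma^{\beta-1}$. Here $D=\log2/\log\big(2/(1-\gamma)\big)$, which tends to $1$ as $\gamma\to0$. The exponent in (14) therefore tends to $\rho_{\rm slow}$. □
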